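# Optimal Active Learning with Kernels through Parameter-free Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal rates of kernel regression are known in terms of two exponents, which measure the smoothness of the target and the decay of the spectrum. For classification under Tsybakov noise, and in particular for active learning, no matching theory is available. In this paper, we determine the minimax excess risk of kernel classification with $n$ label queries in a pool of $N$ points, up to logarithmic factors. The result holds for every smoothness, spectral decay, and noise exponent, and for all $n\le N$. It is attained by a single polynomial-time algorithm that receives only the kernel, $n$, and $N$, and uses no validation. The case $n=N$ gives the minimax rate of passive kernel classification. On a large range of parameters, this rate is polynomially faster than those obtained from regression bounds.

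## 1 Introduction

Kernel methods are among the best understood tools of nonparametric learning. If the regression function satisfies a source condition of order $s$, and the eigenvalues of the kernel decay as $i^{-1/p}$, the optimal squared error from $n$ samples is of order $n^{-s/(s+p)}$ [8, 15, 23]. In classification, two more features come into play. The first is the mass near the decision boundary, measured by Tsybakov's exponent $q$ [24]. The second is that labels usually cost more than inputs, so the learner may want to choose which ones to see.

However, the number of labels needed in this setting is not known. Existing guarantees for kernel selective sampling assume that the target has a bounded norm in the Reproducing Kernel Hilbert Space (RKHS), and they become vacuous when the spectrum decays slowly [2, 10]. They also need a bound on that norm, or a model selection layer that searches for it. Even for passive learning, the usual rates come from converting a regression bound, and it has been unclear whether this loses anything.

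In a separate line of work, minimax rates of active learning have been found for Hölder classes [17, 18] and for VC classes [14]. These results rest on uniform approximation or on a finite combinatorial dimension. A source condition in general offers neither, because it controls the approximation error only in mean square.

This paper closes the gap: *we find the minimax rate of kernel classification, up to logarithmic factors, for all $s,p,q$ and all budgets of labeled and unlabeled data, and we attain it with one algorithm that knows none of the three exponents.* We call the algorithm SKIM (Scale-wise Kernel elIMination). It visits the possible sizes of the margin one at a time, and lets the current size dictate the amount of regularization.

As an example, take a target in the RKHS and make no assumption on the spectrum. Converting the optimal regression bound gives the rate $n^{-(1+q)/(4+2q)}$, which is never faster than $n^{-1/2}$. We show that the optimal passive rate is $n^{-(1+q)/(4+q)}$, and that the optimal active rate is $n^{-\min\{1,(1+q)/4\}}$.

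Sec. 2 fixes the notation and Sec. 3 explains the ideas behind the method. Sec. 4 presents the algorithm with its assumption-free guarantees, and Sec. 5 gives the upper and lower bounds. We compare with earlier work in Sec. 6 and conclude in Sec. 7. The proofs are in the Appendix.

## 2 Problem Setting and Definitions

Let $K$ be a measurable kernel on $\mathcal X$ with $K(x,x)\le1$. Let $\mathcal H$ be its RKHS, assumed separable, with norm $\|\cdot\|_K$, and let $\phi(x)=K(x,\cdot)$. A distribution on $\mathcal X\times\{-1,1\}$ is described by its marginal $\rho$ and its *regression function* $\eta(x)=\mathbb E[y\mid x]$. The *excess risk* of a classifier $\hat y$ is
$$\mathcal E(\hat y)=\int|\eta|\,\mathbf 1(\hat y\ne\operatorname{sign}\eta)\,d\rho .$$

An *$(n,N)$-learner* sees the inputs of $N$ independent samples, adaptively queries at most $n\le N$ of their labels, and returns a classifier. Passive learning is the case $n=N$.

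Let $L$ be the integral operator of $K$ on $L^2(\rho)$, and write $\|\cdot\|_\rho$ for the norm of that space. The covariance operator $\Sigma=\mathbb E[\phi(x)\otimes\phi(x)]$ has the same nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ as $L$, and their sum is at most 1. For $s>0$, $0<p\le1$, and $q\ge0$, we denote by $\mathcal P$ the class of distributions that satisfy
$$\eta=L^{s/2}u\ \text{ with }\ \|u\|_\rho\le R,\qquad \lambda_i\le Q\,i^{-1/p}\ \ \forall i,\qquad \rho(|\eta|\le t)\le\Gamma t^q\ \ \forall t>0. \tag{1}$$
These are the *source*, *capacity*, and *margin* conditions. For $s\ge1$ we have $\eta\in\mathcal H$, while for $s<1$ the target can lie outside $\mathcal H$. The values $p=1$ and $q=0$ impose no restriction.

The *regularized approximation error* is
$$\mathcal A(\lambda)=\inf_{h\in\mathcal H}\ \|\eta-h\|_\rho^2+\lambda\|h\|_K^2 .$$
For a positive operator $T$, let $\lambda_i(T)$ be its $i$-th largest eigenvalue, padded with zeros. Its *top-$m$ space* is the span of the eigenvectors with eigenvalue strictly larger than $\lambda_{m+1}(T)$. We write $\mathbf 1(T>\tau)$ for a spectral projection, and $T_\tau^\dagger$ for the operator that inverts the eigenvalues larger than $\tau$ and sets the others to zero.

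The letter $C$ denotes constants that depend only on $s,p,q,R,Q,\Gamma$.

## 3 A Warm-up: Bias, Noise, and the Margin

This section is only motivation, and the proofs do not depend on it.

The standard way to bound the excess risk is the comparison inequality [1, 6]
$$\mathcal E(\operatorname{sign}f)\le C\|f-\eta\|_\rho^{2(1+q)/(2+q)} . \tag{2}$$
It treats all the error alike, but bias and noise behave differently. Suppose that $f=\eta-b+\xi$ with $|\xi|\le\Delta$ everywhere. A mistake at a point with $|\eta|>2\Delta$ forces $|b|>\Delta$ and $|\eta|\le2|b|$. Hence
$$\mathcal E(\operatorname{sign}f)\le\Gamma(2\Delta)^{1+q}+2\|b\|_\rho^2/\Delta . \tag{3}$$
The noise can have squared norm $\Delta^2$ and cost only $\Delta^{1+q}$. To give the same bound, (2) would need a squared norm of $\Delta^{2+q}$.

This suggests a way to regularize. For a given $\Delta$, use the richest model whose noise stays below $\Delta$. With $r$ labels, this is a model of dimension about $r\Delta^2$, *whatever the smoothness of $\eta$*.

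Three difficulties remain.

- **The best $\Delta$ is unknown.** We try $\Delta=1/2,1/4,\dots$, and fix the prediction at a point as soon as the estimate there exceeds $2\Delta$ in absolute value. Continuing past the best scale does little harm, since most of the points still undecided are close to the boundary.
- **The noise of a least-squares fit is small only on average.** However, its size at a given point can be computed without labels. We accept the fit where the noise is small and sample again from the remaining region, whose expected mass halves each time.
- **Smoothness $s>1$ is a global property.** It is not inherited by the restriction of $\rho$ to a small region. To exploit it, we supply the local fit with the leading global eigenfunctions, and with a global estimate when local points are scarce.

## 4 SKIM: Scale-wise Kernel elIMination

Set
$$J=\lceil\ln^2n\rceil,\qquad n'=\lfloor n/(3J^2)\rfloor,\qquad N'=\lfloor N/(3J^2)\rfloor .$$
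We assume $J\ge4$ and $n'\ge1$; otherwise the algorithm returns a constant classifier.

---

**Algorithm 1: Round$(B,\Delta)$**

1. Scan $N'$ fresh inputs and query those that fall in $B$, up to $n'$ of them. Call the resulting samples $(x_i,y_i)_{i=1}^r$. Set
$$m=\Big\lfloor\frac{(r+1)\Delta^2}{8J}\Big\rfloor,\qquad \tau=\frac{J^3}{n'\Delta^2}.$$
2. Let $\hat\Sigma$ be the empirical covariance operator of $N'$ fresh inputs, and let $V\subset\mathcal H$ be its top-$m$ space.
3. If $\lambda_{m+1}(\hat\Sigma)\le\tau$, set $g=0$. Otherwise, query $n'$ fresh samples $(z_j,y'_j)$, with empirical covariance operator $\tilde\Sigma$, and set $g=\tilde\Sigma_\tau^\dagger\,\frac1{n'}\sum_jy'_j\phi(z_j)$.
4. For a point $x_0\in B$, let $\mathbf K$ be the Gram matrix of $x_0,\dots,x_r$. Let $P$ be the orthogonal projection in $\mathbb R^{r+1}$ onto the sum of the top-$m$ space of $\mathbf K$ and the space $\{(v(x_i))_{i=0}^r:v\in V\}$. Define
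$$\psi=\sum_{i=0}^r(I-P)_{0i}\,\phi(x_i),\qquad f(x_0)=\sum_{i=1}^rP_{0i}\,y_i+\langle\psi,g\rangle_K .$$
5. Call $x_0$ *resolved* if $P_{00}\le\Delta^2/J$ and $\|\psi\|_K\le2$.

---

**Algorithm 2: SKIM**

1. Set $U_1=\mathcal X$.
2. For $\ell=1,\dots,J$, with $\Delta_\ell=2^{-\ell}$:
   - Set $B=U_\ell$. Repeat $J$ times: run Round$(B,\Delta_\ell)$, set $f_\ell=f$ on the resolved points, and remove them from $B$.
   - Set $f_\ell=0$ on what is left of $B$.
   - Predict $\operatorname{sign}f_\ell$ on $\{x\in U_\ell:|f_\ell(x)|>2\Delta_\ell\}$. Let $U_{\ell+1}$ be the rest of $U_\ell$.
3. Predict $+1$ on $U_{J+1}$.

---

SKIM uses at most $n$ labels and $N$ inputs. Its sets are implicit: membership of a point is tested by repeating steps 4 and 5 of the earlier rounds. Every step reduces to linear algebra on Gram matrices, so training and prediction take time polynomial in $N$.

Let $\bar g$ be obtained from $g$ by replacing each $y'_j$ with $\eta(z_j)$. The *bias* of a round at $x_0$ is
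$$b=\sum_{i=0}^r(I-P)_{0i}\,\big(\eta(x_i)-\bar g(x_i)\big).$$
The next two lemmas do not use (1).

**Lemma 1.** *Consider Round$(B,\Delta)$ with $\Delta\le1$ and $W=\rho(B)>0$. Condition on $r$, draw $x_0$ independently from $\rho(\cdot\mid B)$, and let*
$$\nu=\min\Big\{\frac W{m+1},\ \frac2{m+1}\sum_{i>\lfloor m/2\rfloor}\lambda_i\Big\}.$$

*(a) The point $x_0$ is resolved with probability at least $1/2$.*

*(b) The probability that $x_0$ is resolved and $|f(x_0)-\eta(x_0)|>|b|+\Delta$ is at most $2e^{-J/16}$.*

*(c) If $r\ge n'W/2$, then $W\,\mathbb E[b^2]\le12\,\mathcal A(\nu)$.*

*(d) Suppose $\eta\in\mathcal H$. Let $h$ be the component of $\eta$ orthogonal to $V$ if $\lambda_{m+1}(\hat\Sigma)\le\tau$, and let $h=\eta-\bar g$ otherwise. Then $W\,\mathbb E[b^2\mid h]\le\nu\|h\|_K^2$, and $|b|\le2\|h\|_K$ whenever $x_0$ is resolved.*

By part (c), a round competes with every function in $\mathcal H$ at the regularization level $\nu$. For a fixed number of labels, this level falls with the mass of $B$. This is one source of the gain from active learning.

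**Lemma 2.** *Let $D_\ell=\{x\in U_\ell:|f_\ell(x)-\eta(x)|>2\Delta_\ell\}$. For every $\ell\le J$,*
$$\rho(U_{\ell+1})\le\rho(|\eta|\le4\Delta_\ell)+\rho(D_\ell),$$
*and the classifier $\hat y$ returned by SKIM satisfies*
$$\mathcal E(\hat y)\le4\Delta_\ell\,\rho(|\eta|\le4\Delta_\ell)+8\sum_{j\le\ell}\Delta_j\,\rho(D_j).$$

The second bound holds for all $\ell$ at once, so the algorithm never has to identify the best scale.

## 5 Convergence Results for SKIM

The optimal rate has two terms, one for the labels and one for the pool. For $s>1$, let $\theta=p/(s-1+p)$.

**The label term.** Take a target risk $\varepsilon\le1$ and a scale $\Delta\in[\varepsilon^{1/(1+q)},1]$. Let $\mu=\varepsilon\Delta$, which by (3) is the squared bias we can afford at that scale. The dimension needed to reach it turns out to be
$$d_\varepsilon(\Delta)=\begin{cases}\min\{\mu^{-p/s},\ \Delta^q\mu^{-1/s}\},&s\le1,\\[2pt] \min\{\mu^{-p/s},\ (\Delta^q/\mu)^\theta,\ \Delta^{-2p/(s-1)}\},&s>1.\end{cases} \tag{4}$$
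Since $\mu\le\Delta^{2+q}$, we have $d_\varepsilon(\Delta)\ge1$. Each dimension costs $\Delta^{-2}$ labels, and we define $\alpha>0$ by
$$\max_\Delta\ d_\varepsilon(\Delta)/\Delta^2=\varepsilon^{-1/\alpha}. \tag{5}$$
The exponent $\alpha$ does not depend on $\varepsilon$. Corollary 1 gives it in closed form.

**The pool term.** Let
$$\Delta_*=\begin{cases}\min\Big\{N^{-\frac s{(s+p)(2+q)}},\ N^{-\frac s{2+q+2s}}\Big\},&s\le1,\\[6pt] \min\Big\{N^{-\frac s{(s+p)(2+q)}},\ N^{-\frac1{2+q+2\theta}},\ (Nn^{s-1})^{-\frac1{2+q+2s}},\ n^{-\frac{s-1}{2s}}\Big\},&s>1,\end{cases} \tag{6}$$
and define
$$\varepsilon^*(n,N)=\max\{n^{-\alpha},\ \Delta_*^{1+q}\}.$$
The following two theorems are our main result.

**Theorem 1.** *For every kernel with $K(x,x)\le1$, every distribution in $\mathcal P$, and all $3\le n\le N$, SKIM satisfies*
$$\mathbb E[\mathcal E(\hat y)]\le C(\ln n)^C\,\varepsilon^*(n,N).$$

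**Theorem 2.** *Let $K$ be the linear kernel on the unit ball of $\ell_2$. Assume $R^2\ge2\cdot64^s$, $Q\ge5^{1/p}$, and $\Gamma\ge32^q$. For all $1\le n\le N$ and every $(n,N)$-learner, there is a distribution in $\mathcal P$ such that*
$$\mathbb E[\mathcal E(\hat y)]\ge2^{-13}\,\varepsilon^*(n,N).$$
*This holds even if the learner knows $\rho$ and all the parameters in (1).*

We now look at the two extreme pool sizes.

**Corollary 1 (active learning).** *If $N\ge n^{\alpha(s+p)(2+q)/(s(1+q))}$, then $\varepsilon^*(n,N)=n^{-\alpha}$. If*
$$qs\le(2+q)(1-p), \tag{7}$$
*then $\alpha=\dfrac{s(1+q)}{2s+p(2+q)}$. If (7) fails, then, with $\alpha_\times=\dfrac{qs-1+p}{2(1-p)+pq}$,*
$$\alpha=\begin{cases}\dfrac{s(1+q)}{2+2s+(1-s)q},&s\le1,\ q\le2+1/s,\\[8pt] \alpha_\times,&s\le1,\ q>2+1/s,\\[4pt] \dfrac{1+q}{2+2\theta},&s>1,\ q\le1+2/\theta,\\[8pt] \max\Big\{\alpha_\times,\ 1+\dfrac{(1-\theta)(q-1)}2\Big\},&s>1,\ q>1+2/\theta.\end{cases}$$

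In the second and fourth cases, the maximum in (5) is not attained at the finest scale. The most expensive task there is to find rare exceptions among points that are not especially close to the boundary.

**Corollary 2 (passive learning).** *We have $\varepsilon^*(n,n)=n^{-\beta}$, where*
$$\beta=(1+q)\max\Big\{\frac s{(s+p)(2+q)},\ \frac s{2+q+2s},\ \frac{s-1}{2s}\Big\}.$$
*Moreover, $\alpha\ge\beta$, with strict inequality if and only if $q>0$.*

The first term in $\beta$ is what (2) gives when combined with the optimal regression rate. It is the largest of the three exactly when (7) holds. Hence, *the conversion from regression is optimal under (7), and loses a polynomial factor in every other case.* In the capacity-independent setting $p=1$, it is suboptimal for every $q>0$.

For $s\le1$ the general rate is $\max\{n^{-\alpha},N^{-\beta}\}$. So, up to logarithmic factors, SKIM reaches any accuracy with the optimal number of labels, from a pool no larger than the sample an optimal passive learner would need. For $s>1$ the two budgets interact through (6).

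A high-probability bound also follows without validation. Run SKIM $T$ times independently and take a majority vote. By Markov's and Hoeffding's inequalities, with probability at least $1-e^{-T/32}$, three quarters of the runs have risk at most 8 times the expected risk. Wherever the vote is wrong, at least $T/4$ of these runs are wrong. Hence, the risk of the vote is at most 32 times the expected risk of one run.

## 6 Related Work

**Passive kernel classification.** Rates under source and margin conditions are usually derived through (2) or its analogues for other losses, as in [26]. With the optimal regression rates [8, 15, 23], this gives the first term of $\beta$. Orabona [19] obtains that exponent without tuning for $p=1$ and $s\le1$, under a source condition on the minimizer of a smooth surrogate loss. His proof, like Lemma 1(c), compares the learner with all functions in $\mathcal H$ at once and then applies the bound on $\mathcal A$. Lai et al. [16] prove optimality for Sobolev kernels without a margin condition.

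Faster rates can be derived from uniform convergence [1, 7]. For $s>1$, the RKHS-norm rate of [11] yields in this way the exponent $(1+q)\frac{s-1}{2(s+p)}$. Whenever (7) fails, $\beta$ is strictly larger than both earlier exponents.

**Active learning with kernels and regression models.** Selective samplers based on regularized least squares were analyzed in [9, 10], and a staged pool-based method in [13]. The closest kernel result we know is Theorem 1 of Awasthi et al. [2]. It is stated for the neural tangent kernel, in terms of a log-determinant and a bound on the norm of the target. Substituting the order $N^p$ of the log-determinant gives, for $s=1$, the exponent $\frac{(1-2p)(1+q)}{2+2pq}$. This is vacuous for $p\ge1/2$, and is smaller than $\alpha$ for every $p$. That paper handles an unknown norm by regret balancing over many base learners.

The reductions to regression in [20, 27] apply to general classes. Their label bounds involve an eluder dimension or a disagreement coefficient, while ours use only (1).

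**Techniques.** Coarse-to-fine elimination by the size of the margin is standard in active learning [4, 17, 18]. The Hölder analyses control the bias uniformly, whereas we let it be large on a small set and follow that set across scales. Deciding at the first scale where an estimate is significant also underlies the adaptive nearest neighbor rule of [5]. Label-free tests on the variance of a least-squares fit appear in [9, 13].

Adding the test point to the design with a zero label is due to Vovk [25] and Azoury and Warmuth [3]. The accompanying exchangeability argument follows Forster and Warmuth [12]. Our bound on empirical eigenvalues is the tail-sum argument of [21]. The rare exceptions in the lower bound are in the spirit of the star-set constructions of [14].

## 7 Discussion

We have determined the minimax rate of kernel classification under source, capacity, and margin conditions, from passive learning to active learning with an unlimited pool. One algorithm attains all these rates, because the size of the margin, unlike the smoothness, can be scanned from coarse to fine at a logarithmic cost.

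Some questions remain. We did not optimize the logarithmic factors, and the constants in SKIM are chosen for the analysis rather than for practice. We do not know whether adaptation must cost a logarithm here. Also, Theorem 2 shows that no better bound follows from (1) alone. A specific kernel with a regular marginal may allow faster rates, and it would be interesting to characterize the label complexity of each such pair.

## Appendix A: Proofs

### A.1 Additional Definitions and Technical Lemmas

Expanding $\eta$ in the eigenbasis of $L$ gives two standard consequences of the source condition. If $s\le1$, then
$$\mathcal A(\lambda)=\sum_{i:\lambda_i>0}\frac{\lambda\,\lambda_i^s\,u_i^2}{\lambda+\lambda_i}\le R^2\lambda^s. \tag{8}$$
If $s>1$, then, up to a null set, $\eta=\Sigma^av$ with $a=(s-1)/2$ and $\|v\|_K\le R$. In particular, $\|\eta\|_K\le R$.

Let $\Pi_j$ be the projection onto $j$ leading eigenvectors of $\Sigma$, or the identity if $\dim\mathcal H<j$. For all $j\ge0$,
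$$\operatorname{tr}((I-\Pi_j)\Sigma)=\sum_{i>j}\lambda_i\le C(j+1)^{1-1/p}. \tag{9}$$
For $p<1$ this follows from the capacity condition, and for $p=1$ from $\operatorname{tr}\Sigma\le1$. By Ky Fan's principle, every positive trace-class operator $T$ satisfies
$$(m+1-j)\,\lambda_{m+1}(T)\le\operatorname{tr}((I-\Pi_j)T),\qquad 0\le j\le m. \tag{10}$$

We use the following form of Pinelis' inequality.

**Lemma 3** ([22, Lemma 2]). *Let $\xi_1,\dots,\xi_k$ be independent copies of a random element $\xi$ of a separable Hilbert space, with $\|\xi\|\le M$ and $\mathbb E\|\xi\|^2\le\sigma^2$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\Big\|\frac1k\sum_i\xi_i-\mathbb E\xi\Big\|\le2t\Big(\frac Mk+\frac\sigma{\sqrt k}\Big).$$

**Lemma 4.** *Let $s>1$, and let $T$ be the empirical covariance operator of $k$ independent draws from $\rho$. For $\lambda>0$ and $t\ge1$, with probability at least $1-4e^{-t}$,*
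$$\|\mathbf 1(T\le\lambda)\,\eta\|_K\le R(2\lambda)^a+16Rt/\sqrt{k\lambda}.$$

*Proof.* The claim is trivial if $k\lambda<1$, so assume $k\lambda\ge1$. Let $E=\mathbf 1(T\le\lambda)$ and $\eta'=\mathbf 1(\Sigma>2\lambda)\eta$. Then $\|\eta-\eta'\|_K\le R(2\lambda)^a$.

We have $\|ET^j\Sigma^{-j}\eta'\|_K\le2^{-j}R\to0$. Hence, by telescoping,
$$E\eta'=\sum_{j\ge0}ET^j(\Sigma-T)\Sigma^{-j-1}\eta' .$$
With $w_j=\lambda^j\Sigma^{-j-1}\eta'$, this gives $\|E\eta'\|_K\le\sum_j\|(\Sigma-T)w_j\|_K$.

The vector $\xi=w_j(x)\phi(x)$ has mean $\Sigma w_j$ and empirical mean $Tw_j$. It satisfies
$$\|\xi\|_K\le2^{-j}R/\lambda,\qquad \mathbb E\|\xi\|_K^2\le\langle w_j,\Sigma w_j\rangle_K\le4^{-j}R^2/\lambda .$$
Apply Lemma 3 with $t+j$ in place of $t$, and take a union bound over $j$. With probability at least $1-4e^{-t}$,
$$\|E\eta'\|_K\le\frac{4R}{\sqrt{k\lambda}}\sum_{j\ge0}(t+j)2^{-j}\le\frac{16Rt}{\sqrt{k\lambda}}.\qquad\square$$

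### A.2 Proof of Lemma 1

Condition on $r$ and on the inputs used in steps 2 and 3. These determine $m$, $V$, and $\bar g$. The points $x_0,\dots,x_r$ are then independent with law $\rho(\cdot\mid B)$, and permuting them permutes the rows and columns of $P$. Hence, each expectation below at coordinate 0 equals the expected average over the $r+1$ coordinates. For a function $e$, we write $\mathbf e=(e(x_i))_{i=0}^r$.

**(a)** The rank of $P$ is at most $2m$, so $\mathbb E[P_{00}]\le2m/(r+1)\le\Delta^2/(4J)$. Also,
$$\mathbb E\|\psi\|_K^2=\frac{\mathbb E\operatorname{tr}((I-P)\mathbf K(I-P))}{r+1}\le1 .$$
By Markov's inequality, each of the two tests in step 5 fails with probability at most $1/4$.

**(b)** We have
$$f(x_0)-\eta(x_0)=-b-P_{00}\,\eta(x_0)+Z,\qquad Z=\sum_{i=1}^rP_{0i}(y_i-\eta(x_i))+\langle\psi,g-\bar g\rangle_K .$$
Given all the inputs, $Z$ is a linear combination of independent centered labels. The squared coefficients of the $y_i$ sum to at most $P_{00}$. Those of the $y'_j$, if present, sum to $\langle\psi,\tilde\Sigma_\tau^\dagger\psi\rangle_K/n'\le\|\psi\|_K^2/(n'\tau)$.

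Being resolved depends only on the inputs. At a resolved point, the squared coefficients sum to at most $\Delta^2/J+4\Delta^2/J^3\le2\Delta^2/J$, and $P_{00}\le\Delta/2$. Hoeffding's inequality gives $|Z|\le\Delta/2$ with probability at least $1-2e^{-J/16}$.

**(c)** Let $\hat\nu=\lambda_{m+1}(\mathbf K/(r+1))$. The trace of this matrix is at most 1, so $\hat\nu\le1/(m+1)$. Its nonzero eigenvalues are those of the empirical covariance operator of $x_0,\dots,x_r$, whose expectation is at most $\Sigma/W$. Applying (10) with $j=\lfloor m/2\rfloor$, and combining the two bounds, we get $W\,\mathbb E[\hat\nu]\le\nu$.

The range of $P$ contains the top-$m$ space of $\mathbf K$, so $\|(I-P)\mathbf K(I-P)\|\le(r+1)\hat\nu$. Hence $\|(I-P)\mathbf h\|^2\le(r+1)\hat\nu\|h\|_K^2$ for all $h\in\mathcal H$. It follows that, for fixed $e\in L^2(\rho)$ and $h\in\mathcal H$,
$$W\,\mathbb E[((I-P)\mathbf e)_0^2]\le\|e\|_\rho^2,\qquad W\,\mathbb E[((I-P)\mathbf h)_0^2]\le\nu\|h\|_K^2 . \tag{11}$$
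Write $\eta-\bar g=(\eta-h)+(h-\bar g)$ and use (11). Averaging over the inputs of steps 2 and 3, and optimizing over $h$, we obtain
$$W\,\mathbb E[b^2]\le4\mathcal A(\nu)+4\nu\,\mathbb E\|\bar g\|_K^2 .$$

The map $e\mapsto\tilde\Sigma_\tau^\dagger\frac1{n'}\sum_je(z_j)\phi(z_j)$ acts on $\mathcal H$ as an orthogonal projection. For a general $e$, its output has squared norm at most $\frac1{n'\tau}\sum_je(z_j)^2$. Splitting $\eta=h+(\eta-h)$, we get $\mathbb E\|\bar g\|_K^2\le2\mathcal A(\tau)/\tau$.

Finally, $r\ge n'W/2$ implies $\nu\le W/(m+1)\le16J/(n'\Delta^2)\le\tau$. Since $\mathcal A(\lambda)/\lambda$ is nonincreasing, $\nu\mathcal A(\tau)/\tau\le\mathcal A(\nu)$, and (c) follows.

**(d)** The matrix $I-P$ annihilates the values of every function in $V$. So, in both cases, $b=((I-P)\mathbf h)_0=\langle\psi,h\rangle_K$. The two claims follow from (11) and the Cauchy–Schwarz inequality. $\square$

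### A.3 Proof of Lemma 2

Take $x\in U_j\setminus D_j$. If $|f_j(x)|>2\Delta_j$, then $x$ is classified correctly. Otherwise, $x\in U_{j+1}$ and $|\eta(x)|\le4\Delta_j$. This proves the first bound.

Now let $x$ be misclassified. If it belongs to none of $D_1,\dots,D_\ell$, then $x\in U_{\ell+1}$ and $|\eta(x)|\le4\Delta_\ell$. Otherwise, let $j$ be the first index with $x\in D_j$. If $j>1$, then $x\in U_j\setminus D_{j-1}$, so $|\eta(x)|\le4\Delta_{j-1}=8\Delta_j$. The same bound is trivial for $j=1$. Integrating proves the second bound. $\square$

### A.4 Proof of Theorem 1

Let
$$\tilde n=n/J^6,\qquad\tilde N=N/J^6,\qquad\varepsilon=\varepsilon^*(\tilde n,\tilde N).$$
Then $\varepsilon\le J^C\varepsilon^*(n,N)$, so it suffices to prove $\mathbb E[\mathcal E(\hat y)]\le CJ^2\varepsilon$.

Since $\varepsilon^*(n,N)\ge n^{-\alpha}$, we may assume that $n$ exceeds a constant that depends only on the parameters in (1). In particular, we assume that $\tilde n\ge1$, $J\ge96$, and $e^{-J/16}\le\varepsilon$. We also assume that the largest $\ell$ with $\Delta_\ell\ge\varepsilon^{1/(1+q)}$, denoted by $\ell^*$, lies in $[1,J]$. Note that $n'\ge J^4\tilde n/6$ and $N'\ge J^4\tilde N/6$.

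We first control the function $h$ of Lemma 1(d).

**Lemma 5.** *Let $s>1$, and condition on $r$ in Round$(B,\Delta)$. Suppose that $\lambda$ satisfies one of the following:*

*(i) $\lambda\ge1/(\tilde n\Delta^2)$;*

*(ii) $\lambda\le1$, $\ m+1\ge J^2\lambda^{-p}$, and $\tilde N\ge\lambda^{-s}$.*

*Then $\|h\|_K\le\frac12\max\{\lambda^a,\Delta\}$ with probability at least $1-8e^{-J}$.*

*Proof.* Raising $\lambda$ to $\Delta^{1/a}$ preserves both conditions, so we may assume $\lambda^a\ge\Delta$. Fix $c\in(0,1]$ with $R(2c)^a\le1/4$.

Suppose first that $\tau\le c\lambda$. This covers (i), where $\tau\le6\lambda/J$. In both branches of step 3 we have $\|h\|_K\le\|\mathbf 1(T\le\tau)\eta\|_K$, with $T=\hat\Sigma$ or $T=\tilde\Sigma$. Each operator is built from at least $n'$ inputs. Lemma 4 with $t=J$ gives
$$\|h\|_K\le\lambda^a/4+16R\Delta/\sqrt J\le\lambda^a/2 .$$

Suppose now that $\tau>c\lambda$, so that (ii) holds. Let $j=\lfloor\lambda^{-p}\rfloor$. The variable $\|(I-\Pi_j)\phi(x)\|_K^2$ lies in $[0,1]$, and by (9) its mean $\omega$ is at most $C\lambda^{1-p}$. By Lemma 3, with probability at least $1-2e^{-J}$,
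$$\operatorname{tr}((I-\Pi_j)\hat\Sigma)\le\omega+2J\big(1/N'+\sqrt{\omega/N'}\big)\le2\omega+3J^2/N'\le C\lambda^{1-p}.$$
Then (10) gives $\lambda_{m+1}(\hat\Sigma)\le C\lambda/(J^2-1)\le c\lambda<\tau$. So the first branch is taken, and $\|h\|_K\le\|\mathbf 1(\hat\Sigma\le c\lambda)\eta\|_K$. Lemma 4 bounds this by
$$\lambda^a/4+16RJ/\sqrt{N'c\lambda}\le\lambda^a/2,$$
where we used $N'\ge J^4\lambda^{-s}/6$. $\square$

**Lemma 6.** *Let $\varepsilon^{1/(1+q)}\le\Delta\le1$ and $W=\rho(B)$. In Round$(B,\Delta)$, the expected mass of the resolved points with $|f-\eta|>2\Delta$ is at most*
$$C\,\frac\varepsilon\Delta\Big(1+\frac W{J\Delta^q}\Big).$$

*Proof.* Let $\mu=\varepsilon\Delta$. The claim is trivial if $W\le\varepsilon/\Delta$, so assume $W\Delta^2>\mu$. By Lemma 1(b), it is enough to bound the expected mass of the resolved points with $|b|>\Delta$. Events of probability at most $C\varepsilon$, including the failure of Lemma 5, can be ignored.

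Since $\varepsilon\ge\tilde n^{-\alpha}$, definition (5) gives
$$\tilde n\Delta^2\ge d_\varepsilon(\Delta). \tag{12}$$
With $\Delta_*$ evaluated at $(\tilde n,\tilde N)$, we also have $\Delta\ge\Delta_*$ and $\mu\ge\Delta_*^{2+q}$. So, by (6), at least one of the following holds:

- (P1) $\tilde N\mu\ge\mu^{-p/s}$;
- (P2) $s\le1$ and $\tilde N\Delta^2\ge\mu^{-1/s}$;
- (P3) $s>1$ and $\tilde N\mu\ge\Delta^{-2\theta}$;
- (P4) $s>1$ and $\tilde N\mu\ge\Delta^{-2s}\tilde n^{1-s}$;
- (P5) $s>1$ and $1\ge\Delta^{-2s}\tilde n^{1-s}$.

Under (P5), the value $\lambda=1/(\tilde n\Delta^2)$ satisfies $\lambda^a\le\Delta$. Lemmas 5 and 1(d) then give $|b|\le\Delta$ at every resolved point, and we are done. From now on, assume that (P5) fails. Each of the other conditions then implies $\tilde N\mu\ge1$.

By the Chernoff bound, the event $r<\min\{n',N'W/2\}$ contributes a mass of at most $We^{-N'W/8}\le8/N'\le\mu$. Condition on a value of $r$ outside this event, and let $M=\min\{\tilde n,\tilde NW\}\Delta^2$. Then $r\ge n'W/2$ and $m+1\ge J^3M/96\ge J^2M$. By (9),
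$$\nu\le\min\{W/(J^2M),\ CM^{-1/p}\}. \tag{13}$$

**Case $s\le1$.** Let $\lambda=\mu^{1/s}$.

- If $M=\tilde n\Delta^2$, then (12) gives $M\ge\lambda^{-p}$ or $M\ge\Delta^q/\lambda$. So $\nu\le C\lambda$ or $\nu\le\lambda W/(J^2\Delta^q)$.
- If $M=\tilde NW\Delta^2$, then (P1) gives $M\ge\tilde N\mu\ge\lambda^{-p}$, while (P2) gives $W/M\le\lambda$. Either way, $\nu\le C\lambda$.

Using Lemma 1(c), (8), and $x^s\le1+x$, we get
$$W\,\mathbb E[b^2]\le C\mu\big(1+W/(J\Delta^q)\big).$$
Markov's inequality concludes this case.

**Case $s>1$.** It suffices to find a $\lambda$ that satisfies (i) or (ii), and such that
$$\lambda^a\le\Delta\qquad\text{or}\qquad\nu\lambda^{s-1}\le C\mu\big(1+W/(J\Delta^q)\big). \tag{14}$$
Indeed, if $\lambda^a\le\Delta$, Lemmas 5 and 1(d) show that no resolved point has $|b|>\Delta$. Otherwise, they give $W\,\mathbb E[b^2\mid h]\le\nu\lambda^{s-1}$, and we apply Markov's inequality.

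Suppose $M=\tilde n\Delta^2$. Take
$$\lambda=d_\varepsilon(\Delta)^{-1/p}=\max\{\mu^{1/s},\ (\mu/\Delta^q)^{1/(s-1+p)},\ \Delta^{1/a}\}.$$
Condition (ii) follows from (12) and $\tilde N\ge1/\mu$. By (13), we have $\nu\lambda^{s-1}\le\min\{C\lambda^s,\ W\lambda^{s-1+p}/J^2\}$. So (14) holds whichever term attains the maximum.

Suppose instead $M=\tilde NW\Delta^2$. Then $M\ge\tilde N\mu$ and $\nu\le1/(\tilde N\Delta^2)$.

- Under (P1), take $\lambda=\mu^{1/s}$. Then (ii) holds, and $\nu\lambda^{s-1}\le C\lambda^s=C\mu$.
- Under (P3) but not (P1), take $\lambda=\Delta^{2/(s-1+p)}$. Then $\lambda^{-p}=\Delta^{-2\theta}\le\tilde N\mu<\mu^{-p/s}$. Hence $\lambda^{-s}<1/\mu\le\tilde N$, and (ii) holds. Moreover, $\nu\lambda^{s-1}\le\Delta^{-2\theta}/\tilde N\le\mu$.
- Under (P4), take $\lambda=1/(\tilde n\Delta^2)$. Then (i) holds, and $\nu\lambda^{s-1}\le\Delta^{-2s}\tilde n^{1-s}/\tilde N\le\mu$. $\square$

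*Proof of Theorem 1.* Let $\delta_\ell=\mathbb E[\rho(D_\ell)]$ and $\delta_0=0$, and fix $\ell\le\ell^*$. Each round uses fresh data, so Lemmas 1 and 6 apply conditionally on the past.

By Lemma 1(a), the expected mass of $B$ at least halves in each round. So the expected masses of the $J$ sets used at scale $\ell$ sum to at most $2\,\mathbb E[\rho(U_\ell)]$, and the points never resolved have expected mass at most $2^{-J}\le\varepsilon$. Summing Lemma 6 over the rounds,
$$\delta_\ell\le\frac{CJ\varepsilon}{\Delta_\ell}+\frac{C\varepsilon}{J\Delta_\ell^{1+q}}\,\mathbb E[\rho(U_\ell)].$$
By Lemma 2 and the margin condition, $\mathbb E[\rho(U_\ell)]\le\Gamma(8\Delta_\ell)^q+\delta_{\ell-1}$. This also holds for $\ell=1$, because $|\eta|\le1$.

Since $\varepsilon\le\Delta_\ell^{1+q}$ and $J$ is large, we obtain $\delta_\ell\le CJ\varepsilon/\Delta_\ell+\delta_{\ell-1}$. Summing the geometric series gives $\delta_\ell\le2CJ\varepsilon/\Delta_\ell$. Finally, apply Lemma 2 at $\ell^*$, where $\Delta_{\ell^*}<2\varepsilon^{1/(1+q)}$:
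$$\mathbb E[\mathcal E(\hat y)]\le C\varepsilon+C\ell^*J\varepsilon\le CJ^2\varepsilon.\qquad\square$$

### A.5 Proof of Theorem 2

Both terms of the lower bound come from one construction. In this subsection, $m$, $W$, and $\lambda$ are its parameters.

**Lemma 7.** *Let $0<\Delta\le1$, $0<W\le\Delta^q$, $1\le k\le m$, and $\lambda>0$ be real numbers, and set $\mu=kW\Delta^2/m$. Assume that*

*(L1) $m\le\lambda^{-p}$, $\ k\Delta^2\le\lambda^{s-1}$, and $\mu\le\lambda^s$;*

*(L2) $\min\{n,NW\}\,\Delta^2\le m$;*

*(L3) either $\mu=\lambda^s$, or $s>1$ and $n\lambda^s\le k$.*

*Then, in the setting of Theorem 2, every $(n,N)$-learner has expected excess risk at least $2^{-13}\mu/\Delta$ on some distribution in $\mathcal P$.*

*Proof.* **The marginal.** Take $\lceil k\rceil$ groups, each made of $2\lfloor m/k\rfloor\ge2$ coordinates. Their total number $\bar m$ lies in $[m,4m]$. Let $e_1,\dots,e_{\bar m}$ be the corresponding basis vectors of $\ell_2$, and let $e_0$ be a further one. Define
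$$\delta=\Delta/32,\qquad\gamma^2=k\Delta^2\lambda^{1-s},\qquad\gamma'^2=m\lambda(1-\mu\lambda^{-s}).$$
By (L1), we have $\lambda\le1$ and $m\lambda\le1$, and $\gamma,\gamma'\in[0,1]$. For each $i\ge1$, we place

- mass $W/(32m)$ on each of the two *near* points $\pm\delta e_0+\frac\gamma2e_i$;
- mass $1/(32m)$ on each of the two *far* points $\pm\frac12e_0+\frac{\gamma'}2e_i$.

This uses a mass of at most $1/2$, and the rest goes on $\frac12e_0$. By symmetry, $\Sigma$ is diagonal. Its eigenvalue along $e_0$ lies in $[1/8,1/4]$, and along each $e_i$ it equals $(W\gamma^2+\gamma'^2)/(64m)=\lambda/64$. There are at most $5\lambda^{-p}$ nonzero eigenvalues, so the capacity condition holds with $Q=5^{1/p}$.

**The regression functions.** Independently in each group, mark no coordinate with probability $1/2$, and otherwise mark one uniformly at random. Let
$$\eta(x)=\langle e_0,x\rangle+\vartheta\sum_{i\text{ marked}}\langle e_i,x\rangle,\qquad\vartheta=\tfrac18\sqrt{\lambda^{s-1}/k}.$$
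Marking $i$ raises $\eta$ by $2\delta$ at its near points. At its far points, it raises $\eta$ by
$$\delta'=\tfrac1{16}\sqrt{m(\lambda^s-\mu)/k}.$$
If $\delta'\ne0$, then $s>1$ and $m\lambda^s\le1$. So $\delta'\le1/16$, and by (L3) we have $n\delta'^2\le m/256$.

Thus $\delta\le|\eta|\le9/16$ on the support. Also, $|\eta|\ge1/4$ outside the near points, whose total mass is at most $W\le(32\delta)^q$. So the margin condition holds with $\Gamma=32^q$. The source condition holds because
$$\|u\|_\rho^2\le8^s+\lceil k\rceil\,\vartheta^2(\lambda/64)^{1-s}\le2\cdot64^s .$$

**The information bound.** Let $\mathbb E$ include the random marking. Let $I_i$ be the sum of $\vartheta^2\langle e_i,x\rangle^2$ over the queried points $x$. The expected number of queried near points is at most $\min\{n,NW\}$. So, by (L2),
$$\sum_i\mathbb E[I_i]\le4\delta^2\min\{n,NW\}+n\delta'^2\le m/128 .$$

Let $\mathbb P_i$ be the law of the interaction given that $i$ is marked. Let $\mathbb P_i^0$ be its law given that the group of $i$ has no mark. The Kullback–Leibler divergence between two labels with means $z,z'\in[-9/16,9/16]$ is at most $(z-z')^2/(1-z'^2)\le2(z-z')^2$. Apply the chain rule conditionally on the marks of the other groups, and then convexity:
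$$\mathrm{KL}(\mathbb P_i^0\,\|\,\mathbb P_i)\le2\,\mathbb E_i^0[I_i]\le4\,\mathbb E[I_i].$$
The last step holds because the conditioning event has probability $1/2$. The average of these divergences over $i$ is at most $1/32$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

**The risk.** At the point $\zeta_i=-\delta e_0+\frac\gamma2e_i$, the value of $\eta$ is $\delta$ if $i$ is marked and $-\delta$ otherwise. Let $S_i$ be the event that, among the points $\zeta_j$ in the group of $i$, the learner predicts $+1$ at $\zeta_i$ only.

Within a group, the events $S_i$ are disjoint and the laws $\mathbb P_i^0$ coincide. So the average of $\mathbb P_i^0(S_i)$ is at most $1/2$, and the average of $\mathbb P_i(S_i)$ is at most $5/8$. Hence, the expected number of groups containing a mistake is at least $\frac12\cdot\frac38\lceil k\rceil\ge k/8$. Each mistake costs $\delta W/(32m)$, for a total of at least $2^{-13}kW\Delta/m=2^{-13}\mu/\Delta$. Some marking attains this average. $\square$

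*Proof of Theorem 2.* **The label term.** Let $\varepsilon=n^{-\alpha}$, let $\Delta$ attain the maximum in (5), and set $\mu=\varepsilon\Delta$. Take $m=d_\varepsilon(\Delta)=n\Delta^2$, so that (L2) holds. Let $\lambda=\mu^{1/s}$ if $s\le1$, and $\lambda=m^{-1/p}$ if $s>1$. By (4), in both cases
$$m\le\lambda^{-p},\qquad\mu\le\lambda^s,\qquad\lambda^{s-1}\ge\Delta^2,\qquad\mu m\lambda^{1-s}\le\Delta^q .$$
Set
$$k=\min\{m,\ \lambda^{s-1}/\Delta^2\}\ge1,\qquad W=\frac{\mu m}{k\Delta^2}=\max\{\mu/\Delta^2,\ \mu m\lambda^{1-s}\}\le\Delta^q .$$
Then (L1) holds, and (L3) is immediate for $s\le1$.

Let $s>1$. If $k=\lambda^{s-1}/\Delta^2$, then $n\lambda^s=km\lambda\le k$. Otherwise $m<\Delta^{-2\theta}$, and this quantity is at most the second and the third term of (4). So $m=\mu^{-p/s}$, that is, $\mu=\lambda^s$. In both cases (L3) holds, and Lemma 7 gives the lower bound $2^{-13}n^{-\alpha}$.

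**The pool term.** Let $\Delta=\Delta_*$, $W=\Delta^q$, $\mu=\Delta^{2+q}$, and $k=m=\max\{1,N\mu\}$. Then (L2) holds.

If $s\le1$, take $\lambda=\mu^{1/s}$. By (6), we have $N\mu\le\lambda^{-p}$ and $N\Delta^2\le1/\lambda$. Together with $\lambda\le1$, these give (L1), and (L3) is immediate.

If $s>1$, then (6) gives
$$m\le\min\{\mu^{-p/s},\ \Delta^{-2\theta},\ \Delta^{-2s}n^{1-s}\}.$$
Take $\lambda=\max\{\mu^{1/s},(m\Delta^2)^{1/(s-1)}\}$. The first two bounds on $m$ give $m\le\lambda^{-p}$, and the rest of (L1) holds by the choice of $\lambda$. If $\lambda^s\ne\mu$, the third bound gives $\lambda^{s-1}=m\Delta^2\le(n\Delta^2)^{1-s}$. Hence $n\lambda\Delta^2\le1$ and $n\lambda^s\le m=k$, which is (L3).

In both cases, Lemma 7 gives the lower bound $2^{-13}\Delta_*^{1+q}$. $\square$

### A.6 Proofs of Corollaries 1 and 2

Write $\Delta=\varepsilon^t$ with $0\le t\le t_0=1/(1+q)$. Then (5) reads $1/\alpha=\max_t\min_iF_i(t)$, where
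$$F_1=2t+\frac ps(1+t),\qquad F_2=\begin{cases}2t+(1+t)/s-qt,&s\le1,\\2t+\theta(1+t-qt),&s>1,\end{cases}\qquad F_3=\frac{2t}{1-\theta},$$
and $F_3$ is present only for $s>1$. Both $F_1$ and $F_3$ are increasing. The difference $F_2-F_1$ is a positive multiple of $(1+t)(1-p)/s-qt$. For $s>1$, we have $F_2\le F_3$ exactly when $t\ge t_3$, where $t_3=1/\big(q-1+\frac2{1-\theta}\big)<t_0$.

*Proof of Corollary 1.* The first claim follows from the first term of (6).

Under (7), we have $F_1\le F_2$ on all of $[0,t_0]$. So the minimum is increasing, and its largest value is $F_1(t_0)$.

If (7) fails, then $F_2\le F_1$ exactly when $t\ge t_1$, where $t_1=(1-p)/(qs-1+p)<t_0$. Let $t^*=t_1$ for $s\le1$, and $t^*=\max\{t_1,t_3\}$ for $s>1$. The minimum increases up to $t^*$ and equals $F_2$ afterwards. So its largest value is $F_2(t_0)$ if $F_2$ is nondecreasing, and $F_2(t^*)$ otherwise.

The slope of $F_2$ is $2+1/s-q$ for $s\le1$, and $2-\theta(q-1)$ for $s>1$. Substituting $F_2(t_1)=1/\alpha_\times$ and $F_2(t_3)=1/\big(1+\frac{(1-\theta)(q-1)}2\big)$ gives the stated values. $\square$

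*Proof of Corollary 2.* For $n=N$ and $s>1$, the second term of (6) is redundant. Indeed, (7) is equivalent to $(2+q)(s-1+p)\le2s$. When it holds, $2+q+2\theta\ge(2+q)(1+p/s)$. When it fails, $2+q+2\theta\ge2+(2+q)/s$. Hence $\Delta_*^{1+q}=n^{-\beta}$ for all $s$.

It remains to compare $\alpha$ with $\beta$. We have
$$\frac1\beta=\min\Big\{(1+t_0)\Big(1+\frac ps\Big),\ \ 2t_0+\frac{1+t_0}s,\ \ \frac{2st_0}{s-1}\Big\},$$
with the last term present only for $s>1$. Using $2t_0\le1+t_0$ and $\theta\le1/s$, we see that on $[0,t_0]$ each $F_i$ is at most the $i$-th term. This gives $\alpha\ge\beta$.

Let $q>0$. The inequalities for $F_1$ and $F_2$ are then strict. The one for $F_3$ is strict for $t<t_0$, while at $t_0$ we have $F_2<F_3$. So $\min_iF_i(t)<1/\beta$ for every $t$, and $\alpha>\beta$. For $q=0$, both exponents equal $s/(2s+2p)$. $\square$
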